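\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\QED}{\hfill QED}
\newcommand{\Ex}{{\bf E}}
\newcommand{\ex}{\mathop{\rm ex}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE Maximizing the Number of Popular Matchings\\[2mm]
under Ties of Bounded Length}\\
\vspace{6mm}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
{\bf Abstract}
We ask how many popular matchings $n$ applicants can have when every tie
has length at most $t$ and the number of posts is unrestricted. Let
$\lambda_t=\max_{k\ge t}\,(t^{k-t}k!/(k-t)!)^{1/k}$, which is asymptotic to
$(1+1/e)t$. We prove the upper bound $\lambda_t^n$ for every $t\le 8$, and for
all but $O(\log^2T)$ of the values $t\le T$. It is attained whenever the
maximizing integer $k$ divides $n$. For the remaining values of $t$, we
determine the exponential growth rate up to a factor $1+O(t^{-3})$.
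\end{quote}

\section{Introduction}

This paper studies the largest possible size of a set of popular matchings
under one-sided preference lists with ties.
Abraham et al.~\cite{AIKM} showed how to find one popular matching.
McDermid and Irving~\cite{MI} described and counted all of them for strict
lists. With ties, counting is \#P-hard (Nasre~\cite{Nasre}) and has a randomized
approximation scheme (Acharyya et al.~\cite{ACJ}).
Matsui and Hamaguchi~\cite{MH} described the whole set by one minimum cover of
the first-choice graph; see Kanaya and Takazawa~\cite{KT} for later work on the
role of covers. They also stated an enumeration bound that is linear in the
number of popular matchings. We have not found any study of how large this
number can be. We give a sharp answer for all tie lengths outside a very
sparse set.

For strict lists the answer is $3^{n/3}$, the number familiar from Moon and
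Moser~\cite{MM}, and it follows easily from~\cite{MI}. With ties, the cover
turns the question into one about permanents of rectangular 0-1 matrices.
Br\'egman's theorem~\cite{Bregman}, applied to every maximal square submatrix,
gives the bound $(t+(t!)^{1/t})^n$, whose base exceeds $\lambda_t$ for every $t$.
The closest earlier work is that of Ilinca and Kahn~\cite{IK}. They bound
rectangular permanents up to an exponential error term, and they remark that
they can prove the sharp bound for biregular graphs. Our main task is to rule
out graphs that are not biregular. The best degree for a post is in general not
an integer, so a mixture of two degrees might beat every biregular graph.

\section{Main Result}

An instance consists of a set $A$ of $n$ {\em applicants} and a set $P$ of
{\em posts}. Every applicant ranks some posts in weak order, and her list ends
with a private {\em last resort}. The ties have {\em length at most $t$} if no
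indifference class contains more than $t$ posts. A matching $M$ of applicants to
posts on their lists is {\em popular} if, for every matching $M'$, at least as
many applicants prefer $M$ to $M'$ as prefer $M'$ to $M$. Because of the last
resorts, we consider only matchings that match all applicants. Let $K_t(n)$ be
the maximum number of popular matchings over all instances with $n$ applicants
and ties of length at most $t$.

Write $f(a)$ for the first indifference class of $a$. The {\em first-choice
graph} $G_1$ joins each $a$ to the posts in $f(a)$. Among the posts on $a$'s
list that are missed by some maximum matching of $G_1$, let $s(a)$ be the set of
those she likes best. A {\em cover} of $G_1$ is a vertex set meeting all its
edges.

\begin{Theorem}[{\rm Matsui and Hamaguchi~\cite{MH}}]\label{cover}
Suppose that a popular matching exists, and let $X$ be a minimum cover of $G_1$.
A matching of all applicants is popular if and only if it matches every post
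in $X$ and each of its pairs $(a,p)$ satisfies one of the following:
{\rm (i)}~$p\in f(a)$ and exactly one of $a,p$ is in $X$;
{\rm (ii)}~$p\in s(a)$ and neither $a$ nor $p$ is in $X$.
\end{Theorem}

Put $(x)_t=x(x-1)\cdots(x-t+1)$. A {\em block} of size $k\ge t$ is an instance
in which $k$ applicants have the same $t$ posts as their first class, and each
has $t$ private posts as her second class. The common posts form a minimum cover,
so a block has $(k)_t\,t^{k-t}$ popular matchings. Define
\[
 \lambda_t=\max_{k\in\mathbb Z,\ k\ge t}\bigl((k)_t\,t^{k-t}\bigr)^{1/k},
\]
and let $k_t$ be the largest maximizer. Disjoint blocks show that
$K_t(n)\ge\lambda_t^n$ whenever $k_t$ divides $n$. Our main result is the
opposite inequality. We write $\|x\|$ for the distance from $x$ to the nearest
integer.

\begin{Theorem}\label{main}
We have $\lambda_t/t\to1+1/e$, and there is an absolute constant $C$ with the
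following properties.
\begin{itemize}
\item[\rm (i)] For all $t$ and $n$,
 $K_t(n)\le\bigl((1+Ct^{-3})\lambda_t\bigr)^n$.
\item[\rm (ii)] If $\bigl\|et-\frac e2\ln(1+\frac1e)\bigr\|>C/t$, then
 $K_t(n)\le\lambda_t^n$ for all $n$, with equality when $k_t$ divides $n$.
\item[\rm (iii)] Only $O(\log^2T)$ integers $t\le T$ violate the condition
 in {\rm (ii)}.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{short}
If $t\le8$, then $K_t(n)\le\lambda_t^n$ for all $n$, with equality when $k_t$
divides $n$.
\end{Theorem}

For example, the sharp bound for ties of length two is $1344^{n/7}$.

\section{Bounding the Size of a Set of Popular Matchings}

Put $c=\lambda_t/t>1$ and $\rho=t/(c-1)$. Constants in $O(\cdot)$ are absolute,
and constants in $O_t(\cdot)$ depend only on $t$.

First, we estimate $c$. For $q=k-t=\Theta(t)$, Stirling's formula gives
\begin{equation}\label{stirling}
 \ln\frac{(k)_t}{t^t}=k\ln\frac kq+t\ln\frac q{et}+\frac12\ln\frac kq+O(1/t).
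\end{equation}
The choice $q=\lfloor et\rfloor$ yields $c\ge1+1/e-o(1)$. For
$x=(t!)^{1/t}/t$, we have $(k)_t/t^t=\binom kt x^t\le(1+x)^k$, and $x\to1/e$.
Hence $c\to1+1/e$ and $\rho/t\to e$.

Let $H$ be a bipartite graph with a set $B$ of applicants and with $r$ posts.
We write $N(v)$ for the neighborhood of $v$, and $d_p=|N(p)|$. Let $\Phi(H)$ be
the number of {\em saturating} matchings, that is, matchings that match every
post. Define the {\em excess}
\[
 \ex(H)=\ln\Phi(H)-r\ln t-|B|\ln c .
\]
We call $H$ a {\em $t$-graph} if every applicant has degree $t$. A $t$-graph is
{\em extremal} if it has the largest excess among $t$-graphs with the same
number $r\ge t$ of posts. Since $\Phi(H)\le|B|^r$, an extremal $t$-graph exists.

\begin{Lemma}\label{reduce}
Let $\varepsilon\ge0$. If $\ex(H)\le\varepsilon r+O_t(1)$ for all extremal
$t$-graphs with sufficiently large $r$, then
$K_t(n)\le(e^{\varepsilon}\lambda_t)^n$ for all $n$.
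\end{Lemma}

\noindent{\bf Proof.}
Take an instance with $K>0$ popular matchings and a minimum cover $X$. Let $H$ be
the subgraph of $G_1$ induced by $A\setminus X$ and $P\cap X$, and let
$r=|P\cap X|\le n$. By Theorem~\ref{cover}, a popular matching contains a
saturating matching of $H$. Each of the other $n-r$ applicants receives a post
of $f(a)$ if $a\in X$, and a post of $s(a)$ otherwise. Thus
$K\le t^{n-r}\Phi(H)\le\lambda_t^n e^{\ex(H)}$.

If $r=0$, then $\ex(H)\le0$. Otherwise take $m\ge t$ disjoint copies of $H$ and
add edges to obtain a $t$-graph. Its excess is at least $m\ex(H)$, and is at most
$\varepsilon mr+O_t(1)$ for large $m$. Hence $\ex(H)\le\varepsilon r$. \QED

\bigskip

Next, we use Radhakrishnan's method of random orders~\cite{Rad}. The following
function appears in~\cite{IK}. For real $d\ge u>0$, put
\[
 \psi(d,u)=\frac1u\ln\frac{\Gamma(d+1)}{\Gamma(d-u+1)}
 =\int_0^1\Psi(d+1-\tau u)\,d\tau ,
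\]
where $\Psi=\Gamma'/\Gamma$. Since $\Psi$ is concave, $\psi$ is jointly concave.
The function
\[
 h(d)=\psi(d,t)-\ln t-\frac dt\ln c\qquad(d\ge t)
\]
is concave, is nonpositive at integers, and vanishes at $k_t$.

Let $H$ be a $t$-graph with $\Phi(H)>0$. Let $M$ be a uniformly random saturating
matching, and let $u_p$ be the number of matched applicants in $N(p)$.
Independently, give each post $p$ a uniform time $\tau_p\in[0,1]$. Let $R_p$ be
the set of applicants in $N(p)$ that are not matched to an earlier post.
A {\em bias} is a family of numbers $y_p(b)>-1$ $(b\in R_p)$ that sum to zero
and are determined by $R_p$ and the times.

\begin{Lemma}\label{order}
For every choice of biases,
\[
 \ln\Phi(H)\le\sum_p\Ex\,\psi(d_p,u_p)-\Delta,\qquad\mbox{where }\
 \Delta=\sum_p\Ex\ln\bigl(1+y_p(M(p))\bigr).
\]
Moreover, $\ex(H)\le r\,h(\bar d)$, where $\bar d$ is the average degree of a post.
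\end{Lemma}

\noindent{\bf Proof.}
Fix the times. Let the posts choose in order, with $p$ taking an available
neighbor $b$ with probability $(1+y_p(b))/|R_p|$. The probabilities of producing
the various saturating matchings sum to at most one. Jensen's inequality gives
\[
 \ln\Phi(H)\le\sum_p\Ex\ln|R_p|-\Delta .
\]
For fixed $M$ and random times, $|R_p|$ is uniform on
$\{d_p-u_p+1,\ldots,d_p\}$, so the mean of $\ln|R_p|$ is $\psi(d_p,u_p)$.
For the second claim, take zero biases and use the concavity of $\psi$ together
with $\sum_pu_p=tr$ and $\sum_pd_p=t|B|$. \QED

\bigskip

The function $h$ can be positive between integers, so we need the structure of
extremal graphs. For any bipartite graph $H$, put
\[
 \pi_a(H)=\Phi(H-a)/\Phi(H),\qquad F_p(H)=\Phi(H)/\Phi(H-p)
\]
for an applicant $a$ and a post $p$, whenever the denominators are positive.
Classifying matchings by the partner of $p$ or of $a$, we obtain
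\begin{equation}\label{rec}
 F_p(H)=\sum_{b\in N(p)}\pi_b(H-p),\qquad
 \frac1{\pi_a(H)}=1+\sum_{p\in N(a)}\frac1{F_p(H-a)},
\end{equation}
the latter when $\Phi(H-a)>0$. The next lemma rests on a classical correlation
inequality for matchings (cf.~\cite{HL}).

\begin{Lemma}\label{lip}
Let $\Phi(H)>0$.
\begin{itemize}
\item[\rm (i)] If $\Phi(H-a-p)>0$, then $F_p(H)-1\le F_p(H-a)\le F_p(H)$.
\item[\rm (ii)] For distinct posts $p,p'$, we have
 $F_p(H)\le F_p(H-p')\le F_p(H)+1$.
\item[\rm (iii)] If $F_p(H)>1$ for all $p\in N(a)$, then $\Phi(H-a)>0$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.}
For distinct applicants $a,b$ of any graph $G$, we have
\begin{equation}\label{corr}
 \Phi(G)\Phi(G-a-b)\le\Phi(G-a)\Phi(G-b).
\end{equation}
Indeed, take saturating matchings of $G$ and $G-a-b$, and exchange their edges
along the maximal alternating path from $a$, which may be empty. The path ends
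at an applicant and avoids $b$. This is an injection into the pairs counted on
the right.

By (\ref{corr}), deleting $a$ does not increase any $\pi_b$, where we regard
$\pi_a$ as becoming zero. Deleting a post $p'$ does not decrease any $\pi_b$,
because (\ref{corr}) applied to $G-p'$ gives
\[
 \Phi(G-b)=\sum_{a\in N(p')\setminus\{b\}}\Phi(G-p'-a-b)\le\pi_b(G-p')\Phi(G).
\]
The sum of all $\pi_b$ is the number of applicants minus the number of posts, so
either deletion changes it by exactly one. Taking $G=H-p$ and using (\ref{rec})
proves (i) and (ii). For (iii), we may assume that some saturating matching
contains a pair $(a,p)$. Then (i) gives $F_p(H-a)>0$. \QED

\begin{Lemma}\label{structure}
Suppose that $t\ge2$ and $\rho>2t+1$. Let $H$ be an extremal $t$-graph with
$r>t(t+1)(\rho+1)$. There are an integer $k$ with
$\lfloor\rho\rfloor+t\le k<\rho+t+2$ and a set of {\em good} applicants with the
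following properties, where a post is {\em regular} if all its neighbors are good.
\begin{itemize}
\item[\rm (i)] All degrees are $O_t(1)$, and all but $O_t(1)$ posts are regular.
\item[\rm (ii)] Every regular post has degree $k-1$ or $k$.
\item[\rm (iii)] A good applicant is matched in $M$ with probability between
 $t/(\rho+t)$ and $t/(\rho+t-1)$.
\item[\rm (iv)] Any $j\le3$ disjoint edges at good applicants all lie in $M$
 with probability $(1+O(1/t))k^{-j}$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.}
Write $F_p=F_p(H)$ and $\pi_a=\pi_a(H)$. Adding an applicant cannot increase the
excess. Therefore
\begin{equation}\label{add}
 \sum_{p\in U}1/F_p\le c-1=t/\rho\qquad\mbox{for every set $U$ of $t$ posts.}
\end{equation}
In particular $F_p>2$ for all $p$. Lemma~\ref{lip} and (\ref{rec}) give
$\Phi(H-a)>0$, $F_p(H-a)>1$ and $\pi_a>1/(t+1)$. For every edge $(a,p)$,
\begin{equation}\label{marg}
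 \Pr[M(p)=a]=\pi_a/F_p(H-a).
\end{equation}
Summing over $a\in N(p)$ shows that $d_p\le(t+1)F_p$.

Sort the posts by increasing $F_p$. Let $Y_0$ consist of the first $t$ posts,
and let $F$ be the value at the next one. By (\ref{add}), $F\ge\rho$.
Deleting an applicant cannot increase the excess, so $\pi_a\le1/c$. By
(\ref{rec}) and Lemma~\ref{lip}, every applicant therefore has a neighbor with
$F_p\le\rho+1$. Such a post has degree at most $(t+1)(\rho+1)$, and $|B|\ge r$,
so there are more than $t$ of them. Hence $\rho\le F\le\rho+1$.

Consider an edge $(a,p)$. Some post $p'$ among the first $t+1$ is not adjacent
to $a$. Replacing $(a,p)$ by $(a,p')$ cannot increase $\Phi$, so
$\Phi(H-a-p')\le\Phi(H-a-p)$. It follows that
\[
 F_p-1\le F_p(H-a)\le F_{p'}(H-a)\le F .
\]
Thus $F_p\le F+1$ for all $p$. Call an applicant good if she has no neighbor in
$Y_0$. Then (i) follows.

For good $a$ and $p\in N(a)$, we have $F-1\le F_p(H-a)\le F$, and so
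\[
 \frac{F-1}{F-1+t}\le\pi_a\le\frac F{F+t}.
\]
Together with $F\ge\rho$ and $\pi_a\le1/c$, this proves (iii). By (\ref{marg}),
every regular post satisfies
\[
 F+t-1-\frac tF\le d_p\le F+t+\frac t{F-1}.
\]
This interval has length less than two. Taking $k$ to be the integer part of its
right end gives (ii).

For (iv), delete the $j$ applicants one at a time, and then the $j$ posts. By
Lemma~\ref{lip}, $\Phi$ stays positive and all values $F_p$ outside $Y_0$ stay
in $[F-3,F+4]$. Each applicant deletion multiplies $\Phi$ by
$(1+O(1/t))F/(F+t)$, by (\ref{rec}). Each post deletion multiplies it by
$(1+O(1/t))/F$. Finally, $F+t=k+O(1)$. \QED

\bigskip

Fix $H$ and $k$ as in Lemma~\ref{structure}, and note that $k\ge3t+1$. Call a
post {\em high} if its degree is $k$ and {\em low} if its degree is $k-1$. Let
$r_+$ and $r_-$ be the numbers of these posts. Since $\sum_pu_p=tr$, we may write
\begin{equation}\label{z}
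 z=\sum_{p\ {\rm high}}(\Ex u_p-t)=\sum_{p\ {\rm low}}(t-\Ex u_p)+O_t(1).
\end{equation}
At integers, the concave function $\psi(k,\cdot)$ lies below the line through its
values at $t$ and $t+1$. Similarly, $\psi(k-1,\cdot)$ lies below the line through
its values at $t-1$ and $t$. Thus Lemma~\ref{order} gives
\begin{equation}\label{master}
 \ex(H)\le r_+h(k)+r_-h(k-1)+\Lambda z-\Delta+O_t(1),
\end{equation}
where
\begin{align*}
 \Lambda&=\psi(k,t+1)-\psi(k,t)-\psi(k-1,t)+\psi(k-1,t-1)\\
 &=-\int_0^1\!\int_0^\tau\!\int_0^{1-\tau}\Psi''(k-\tau t+x+x')\,dx\,dx'\,d\tau .
\end{align*}
The series $-\Psi''(x)=2\sum_{i\ge0}(x+i)^{-3}$ lies between $x^{-2}$ and
$(x-\frac12)^{-2}$. Hence
\begin{equation}\label{Lambda}
 0<\Lambda\le\frac1{6(k-t-\frac12)^2},\qquad
 \Lambda=(1+O(1/t))\int_0^1\frac{\tau(1-\tau)}{(k-\tau t)^2}\,d\tau .
\end{equation}

The term $\Lambda z$ is the possible gain from mixing two degrees. We show that
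mixing forces neighborhoods to overlap imperfectly, and that imperfect overlaps
make $\Delta$ large for a suitable bias. Put
\[
 \mu(p,p')=|N(p)\cap N(p')|,\qquad
 \omega(p,p')=\mu(p,p')\bigl(d_p-\mu(p,p')\bigr),
\]
\[
 \omega_p=\sum_{p'}\omega(p,p'),\qquad \Omega=\sum_p\omega_p,\qquad
 S=\sum_{p\ {\rm high}}\ \sum_{p'\ {\rm low}}\mu(p,p').
\]

\begin{Lemma}\label{overlap}
$\Omega\ge2S$.
\end{Lemma}

\noindent{\bf Proof.}
Fix a high post $p$. For $i=1,2$, let $Y_i$ be the set of low posts $p'$ with
$\mu(p,p')=k-i$, and put $m_i=|Y_i|$. From $m_1(k-1)\le k(t-1)$ we get
$m_1\le t$, and so $2m_1\le k-2$. Each post of $Y_1$ misses exactly one applicant
of $N(p)$. Let $g$ be the number of applicants missed in this way, and let
$\nu_p$ be the number of ordered pairs in $Y_1$ with different neighborhoods.
Then $\nu_p\ge(g-1)m_1$.

The number $\omega(p,p'')$ counts the ordered pairs $a,b\in N(p)$ with
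$p''\in N(b)\setminus N(a)$. At least $k-g-2m_2$ applicants $a\in N(p)$ are
adjacent to all of $Y_1\cup Y_2$. Since all applicants have the same degree,
each such $a$ satisfies
\[
 \sum_{b\in N(p)}|N(b)\setminus N(a)|=\sum_{b\in N(p)}|N(a)\setminus N(b)|\ge m_1 .
\]
Consequently,
\[
 \sum_{p''\notin Y_1\cup Y_2}\omega(p,p'')\ge(k-g-2m_2)m_1
 \ge(k-1)m_1-\nu_p-(k-2)m_2 .
\]
For $p'\in Y_1$ we have $\omega(p,p')=k-1$. For $p'\in Y_2$ we have
$\omega(p,p')+\omega(p',p)=3(k-2)$. For every other low post,
$\omega(p',p)\ge2\mu(p,p')$. Adding these terms gives
\[
 \omega_p+\sum_{p'\ {\rm low}}\omega(p',p)+\nu_p\ge2\sum_{p'\ {\rm low}}\mu(p,p').
\]
A pair $(p',p'')$ counted by $\nu_p$ has $\omega(p',p'')=k-2\ge t$, and it
determines $N(p)=N(p')\cup N(p'')$. At most $t$ posts have this neighborhood.
So $\sum_p\nu_p$ is at most the sum of $\omega$ over ordered pairs of low posts.
Summing the last display over high $p$ proves the lemma. \QED

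\bigskip

Our bias favors applicants with few later posts. Weights depending on remaining
degrees also occur in Huber's sampler~\cite{Huber}. For a regular post $p$ with
$\tau_p=\tau$, let $v_b$ be the number of posts in $N(b)$ later than $p$, and put
\[
 y_p(b)=\eta\sum_{b'\in R_p}(v_{b'}-v_b),\qquad\eta=(k-\tau t)^{-2}.
\]
These numbers sum to zero, and $|y_p(b)|\le kt/(k-t)^2\le3/4$. At the other posts
we use zero biases.

\begin{Lemma}\label{bias}
For large $t$, these biases give
$\Delta\ge\bigl(\frac12-O(1/t)\bigr)\Lambda\Omega/k^2-O_t(1)$.
\end{Lemma}

\noindent{\bf Proof.}
Here $k=\Theta(t)$, and both $\eta$ and $\Lambda$ are $\Theta(t^{-2})$. Fix a
regular post $p$ and condition on $\tau_p=\tau$ throughout. Put $a=M(p)$ and
$y=y_p(a)$. For $p'\ne p$ and $b\in N(p)\setminus\{a\}$, define
\[
 \xi_{p'}={\bf 1}[\tau_{p'}>\tau]-(1-\tau),\qquad
 \sigma_{bp'}={\bf 1}[p'\in N(b)]-{\bf 1}[p'\in N(a)].
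\]
The $\xi_{p'}$ are independent of each other and of $M$. They have mean zero,
variance $\tau(1-\tau)$, and absolute value at most one. Since
$\sum_{p'}\sigma_{bp'}=0$, we have $v_b-v_a=\sum_{p'}\sigma_{bp'}\xi_{p'}$.
Put $w_b=1-\tau$ if $b$ is matched, and $w_b=1$ otherwise. The indicator of
$b\in R_p$ is $w_b+\xi_{M(b)}$ in the first case and $w_b$ in the second.
Thus $y=\eta(L+Q)$, where
\[
 L=\sum_{p'}\ell_{p'}\xi_{p'},\qquad \ell_{p'}=\sum_bw_b\sigma_{bp'},\qquad
 Q=\sum_{b\ {\rm matched}}\ \sum_{p'}\sigma_{bp'}\,\xi_{M(b)}\xi_{p'} .
\]

Let $\delta_{p'}\le k$ be the number of $b$ with $\sigma_{bp'}\ne0$, and put
$D=\sum_{p'}\delta_{p'}\le2kt$. With $\mu=\mu(p,p')$, the number $\delta_{p'}$
equals $d_p-\mu$ for $\mu$ choices of $a$, and equals $\mu$ for the other
$d_p-\mu$ choices. By Lemma~\ref{structure}(iv),
\[
 \Ex D=O(\omega_p/t),\qquad \Ex\sum_{p'}\delta_{p'}^2=(1+O(1/t))\,\omega_p .
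\]

We first treat $L$. For $b\ne b'$, Lemma~\ref{structure}(iv) gives
$\Ex[w_bw_{b'}\mid a]=(1-\tau t/k)^2+O(1/t)$. For fixed $p'$, the nonzero
$\sigma_{bp'}$ have one sign. Hence
$\Ex[\ell_{p'}^2\mid a]=(1-\tau t/k)^2\delta_{p'}^2+O(\delta_{p'})$, and
\[
 \Ex L^2=\tau(1-\tau)\frac{\omega_p}{\eta k^2}+O(\omega_p/t).
\]
Given $M$, the third moment of $L$ has absolute value at most
$\sum|\ell_{p'}|^3\le k^2D$. Its fourth moment is at most
$3(\sum\ell_{p'}^2)^2\le3k^2D^2$. Thus $\Ex L^3=O(t\omega_p)$ and
$\Ex L^4=O(t^3\omega_p)$.

We next treat $Q$. Let $J$ count the matched $b\in N(p)$ with $M(b)\notin N(a)$.
Given $M$, the variable $Q$ is a sum of at most $D$ uncorrelated terms: $J$
distinct squares $\xi_{M(b)}^2$, and distinct products $\xi_{p'}\xi_{p''}$ with
$p'\ne p''$ and coefficients in $[-2,2]$. Therefore
\[
 \Ex[Q\mid M]=\tau(1-\tau)J,\quad \Ex[Q^2\mid M]\le J^2+O(D),\quad
 \bigl|\Ex[LQ\mid M]\bigr|\le\sum_{p'}|\ell_{p'}|\le D .
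\]
For each $p'$, there are $\omega(p,p')$ possible values of $(M(p),M(p'))$ that
contribute to $J$. So Lemma~\ref{structure}(iv) gives
$\Ex J=(1+O(1/t))\omega_p/k^2$. Given $a$, the variable $J$ counts the edges of
$M$ in a fixed set of at most $D$ edges at good applicants. The same lemma gives
$\Ex[J^2\mid a]=O(D/t+D^2/t^2)=O(D)$. Hence $\Ex Q^2$ and $\Ex LQ$ are
$O(\omega_p/t)$.

It follows that both $\Ex y$ and $\Ex y^2$ are equal to
\[
 \eta\,\tau(1-\tau)\,\omega_p/k^2+O(t^{-5}\omega_p).
\]
We have $|L|,|Q|\le D=O(t^2)$ and $2L^2|Q|\le t^{-2}L^4+t^2Q^2$. The estimates
above therefore give $\Ex(L+Q)^3=O(t\omega_p)$ and $\Ex(L+Q)^4=O(t^3\omega_p)$.
So $\Ex y^3$ and $\Ex y^4$ are $O(t^{-5}\omega_p)$. Since
$\ln(1+y)=y-y^2/2+y^3/3+O(y^4)$ for $|y|\le3/4$,
\[
 \Ex\ln(1+y)=\eta\,\tau(1-\tau)\,\frac{\omega_p}{2k^2}+O(t^{-5}\omega_p).
\]
Now integrate over $\tau$, use (\ref{Lambda}), and sum over the regular posts.
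\QED

\bigskip

\noindent{\bf Proof of Theorem~\ref{main}.}
The limit of $\lambda_t/t$ was obtained above. Theorem~\ref{cover} gives
$K_t(n)\le(2t)^n$. So by enlarging $C$ we may assume that $t$ is large, and in
particular that $\rho>2t+1$. Let $H$ be as in Lemma~\ref{structure}.

Let $p'$ be regular, and put $x_a=\Pr[M(p')=a]$. By Lemma~\ref{structure}(iv),
for every post $p$,
\[
 \Pr[M(p')\in N(p)]-\frac{\mu(p,p')}{d_{p'}}
 =\frac1{d_{p'}}\sum_{\substack{a\in N(p')\cap N(p)\\ b\in N(p')\setminus N(p)}}
 (x_a-x_b)=O\bigl(t^{-3}\omega(p',p)\bigr).
\]
Also $\Ex u_p=\sum_{p'}\Pr[M(p')\in N(p)]$ and $t=\sum_{p'}\mu(p,p')/d_p$, where
both sums include $p'=p$. Hence
\[
 z=\frac S{k(k-1)}+O(t^{-3}\Omega)+O_t(1).
\]
By Lemmas~\ref{overlap} and~\ref{bias}, for an absolute constant $C_0$,
\begin{align*}
 \Lambda z-\Delta&\le\frac\Lambda{k^2}
 \Bigl(\bigl(1+\tfrac{C_0}t\bigr)S-\bigl(\tfrac12-\tfrac{C_0}t\bigr)\Omega\Bigr)
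 +O_t(1)\\
 &\le\frac{3C_0\Lambda S}{tk^2}+O_t(1).
\end{align*}
Since $S\le kt\min(r_+,r_-)$, inequality (\ref{master}) becomes
\[
 \ex(H)\le r_+h(k)+r_-h(k-1)+C_1t^{-3}\min(r_+,r_-)+O_t(1)
\]
with $C_1$ absolute. As $h(k)$ and $h(k-1)$ are nonpositive,
Lemma~\ref{reduce} proves (i).

The same lemma gives $K_t(n)\le\lambda_t^n$ unless both $h(k)$ and $h(k-1)$ lie
in $(-C_1t^{-3},0]$. In that case put $q=k-t$. Then
\begin{align*}
 \ln(k/q)-\ln c&=t\,(h(k)-h(k-1))=O(t^{-2}),\\
 \ln\bigl((k)_t/t^t\bigr)-k\ln c&=t\,h(k)=O(t^{-2}).
\end{align*}
By (\ref{stirling}), $t\ln(q/et)+\frac12\ln(k/q)=O(1/t)$. This gives first
$q=et+O(1)$, and then $q=et-\frac e2\ln(1+\frac1e)+O(1/t)$. Since $q$ is an
integer, (ii) follows.

For (iii), Euler's continued fraction $e=[2;1,2,1,1,4,1,1,6,\ldots]$ has $i$-th
partial quotient $O(i)$, while the denominators of its convergents grow at least
exponentially. Hence $\|me\|\ge c_0/(m\ln(m+1))$ for all integers $m\ge1$ and
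some $c_0>0$. Two distinct values $t,t'\in[T,2T]$ violating the condition
satisfy $\|(t-t')e\|\le2C/T$. So $|t-t'|$ is at least a constant times
$T/\log T$. Thus $[T,2T]$ contains $O(\log T)$ such values, and we sum over
dyadic intervals. \QED

\section{Short Ties}

In this section we use zero biases, which makes all constants explicit.

\bigskip

\noindent{\bf Proof of Theorem~\ref{short}.}
For $t=1$, we have $\Phi(H)=\prod_pd_p\le3^{|B|/3}$ and $c=3^{1/3}$, so
Lemma~\ref{reduce} applies. Let $t\ge2$. Since $c=(\rho+t)/\rho$, every integer
$d>t$ satisfies
\begin{equation}\label{step}
 h(d)-h(d-1)=\int_d^{\rho+t}\frac{dx}{x(x-t)} .
\end{equation}
Write $\rho=q+\theta$ with $q$ an integer and $0\le\theta<1$. Then $k_t=q+t$.
The values, with $\rho$ rounded, are as follows.
\[
\begin{array}{c|ccccccc}
 t&2&3&4&5&6&7&8\\ \hline
 k_t&7&10&14&18&21&25&29\\
 \rho&5.01&7.72&10.44&13.16&15.88&18.60&21.32
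\end{array}
\]
In every case $\rho>2t+1$. Take $H$ and $k\ge k_t$ as in Lemma~\ref{structure}.
By Lemma~\ref{reduce}, it suffices to prove that $\ex(H)\le O_t(1)$.

If $k\ge k_t+2$, then $\bar d\ge k_t+1-O_t(1/r)$. By concavity, $h\le0$ on
$[k_t+1,\infty)$, so Lemma~\ref{order} suffices.

Suppose that $k=k_t+1$. By (\ref{z}), Lemma~\ref{structure}(iii) and (\ref{step}),
\[
 z\le r_+\frac{t(2-\theta)}{\rho+t-1}+O_t(1),\qquad
 -h(k)\ge\frac{1-\theta}{(k_t+1)(q+1)} .
\]
By (\ref{master}) and (\ref{Lambda}), it suffices that
\[
 \frac{t(2-\theta)(k_t+1)(q+1)}{6(q+\frac12)^2(k_t-1+\theta)}\le1-\theta .
\]
For $t=2$, the left side is below $0.2$. For $3\le t\le8$, we have $q\ge7t/3$ and
$0.1\le\theta\le0.9$. The left side is then at most
$11(2-\theta)/(14(9+\theta))\le1-\theta$.

Suppose that $k=k_t$ and $t\ge3$. In the same way,
\[
 z\le r_-\frac{t(1+\theta)}{\rho+t}+O_t(1),\qquad
 -h(k-1)\ge\frac\theta{\rho(\rho+t)},
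\]
and the claim follows from
\[
 \frac{t(1+\theta)\rho}{6(q-\frac12)^2}\le\frac{(1+\theta)(7+\theta)}{84.5}\le\theta .
\]

There remains the case $t=2$, $k=7$, where $c=10.5^{1/7}$. Let every post choose
a neighbor uniformly and independently. Call a pair $\alpha=\{p,p'\}$ of posts
with $\mu=\mu(p,p')>0$ a {\em bundle} of type $(d_p,d_{p'},\mu)$. It {\em fails}
if its two posts choose the same applicant. This has probability
$w_\alpha=\mu/(d_pd_{p'})$, which is less than one since $\Phi(H)>0$. Put
$x_\alpha=w_\alpha/(1-w_\alpha)$.

We use the first terms of a cluster expansion (cf.~\cite{SS}). For a set $I$ of
bundles, let $Z(I)>0$ be the probability that none of them fails. For
$\alpha\notin I$, let $I'$ consist of the members of $I$ that meet $\alpha$.
Two bundles that meet cannot both fail, so
\[
 Z(I\cup\{\alpha\})=Z(I)-w_\alpha Z(I\setminus I')\le(1-w_\alpha)Z(I).
\]
Repeated use of this inequality gives
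$Z(I\setminus I')\ge Z(I)(1+\sum_{\beta\in I'}x_\beta)$. Substituting back,
\[
 Z(I\cup\{\alpha\})\le Z(I)\,(1-w_\alpha)\Bigl(1-x_\alpha\sum_{\beta\in I'}x_\beta\Bigr).
\]
Now $\Phi(H)$ is $\prod_pd_p$ times the probability that no bundle fails. Hence
\[
 \ex(H)\le\sum_\alpha(g_\alpha-b_\alpha),
\]
where, for $\alpha$ of type $(d,d',\mu)$,
\begin{align*}
 g_\alpha&=\mu\Bigl(\frac{\ln(d/2)}d+\frac{\ln(d'/2)}{d'}-\ln c\Bigr)
   +\ln(1-w_\alpha),\\
 b_\alpha&=\frac{x_\alpha}2\sum_{\beta\ne\alpha,\ \beta\cap\alpha\ne\emptyset}x_\beta .
\end{align*}
Bundles within bounded distance of a nonregular post contribute at most $O(1)$
in total. Around every other bundle all degrees are $6$ or $7$, and so
\[
 b_\alpha\ge\frac{x_\alpha}2\Bigl(\frac{d-\mu}{7d-1}+\frac{d'-\mu}{7d'-1}\Bigr).
\]
The table lists $10^5g_\alpha$, rounded up, followed by $10^5$ times this lower
bound, rounded down.
\begin{center}\small
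\begin{tabular}{c|ccccccc}
 $d,d'$&$\mu=1$&2&3&4&5&6&7\\ \hline
 6, 6&213, 348&343, 573&387, 665&340, 609&194, 393&$-56$, 0&\\
 6, 7&206, 301&353, 504&437, 601&455, 585&404, 446&280, 173&\\
 7, 7&141, 260&238, 443&289, 543&293, 555&248, 473&151, 290&0, 0
\end{tabular}
\end{center}
Only a bundle $\alpha$ of type $(6,7,6)$ can contribute positively. It meets
exactly one other bundle $\beta$, of type $(6,7,1)$ or $(7,7,1)$. In the first
case $b_\alpha=1/492$, and the pair contributes at most $280-203+206-301<0$, in
units of $10^{-5}$. In the second case it contributes at most
$280-173+141-260<0$.

The same $\beta$ is used twice only in a component consisting of three bundles
of types $(6,7,6)$, $(7,7,1)$, $(6,7,6)$. Such a component has $4$ posts, $13$
applicants and $30\cdot42\le(4c^6)(4c^7)$ saturating matchings, so its excess is
nonpositive. The excess is additive over components, so we may set these
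components aside before applying the bound. Thus $\ex(H)\le O(1)$. \QED

\section{Discussions}

We have shown that disjoint blocks maximize the number of popular matchings
when $k_t$ divides $n$, for $t\le8$ and for all but $O(\log^2T)$ of the tie
lengths $t\le T$. We conjecture that there are no exceptions, but we have not
proved this, and we have not computed the constant $C$. The first case left open
is $t=9$.

The possible exceptions are the values of $t$ at which two consecutive block
sizes $k-1$ and $k$ are almost equally good. Take two copies of the complete
bipartite graph with $k-1$ applicants and $t$ posts, and add one applicant whose
$t$ edges are divided arbitrarily between them. The result has exactly
$(k-1)_t(k)_t$ saturating matchings, as many as two separate blocks give. It
also satisfies $\Omega=2S$. So the constant in Lemma~\ref{overlap} cannot be
improved, and the remaining cases require control of the error term in
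Lemma~\ref{bias} or a different argument.

The extremal instances use many private posts. It would be interesting to find
the maximum when the number of posts is also prescribed.

\begin{thebibliography}{99}
\bibitem{AIKM} D.~J.~Abraham, R.~W.~Irving, T.~Kavitha and K.~Mehlhorn,
 Popular matchings, {\em SIAM J. Comput.} 37 (2007), 1030--1045.
\bibitem{ACJ} R.~Acharyya, S.~Chakraborty and N.~Jha,
 Counting popular matchings in house allocation problems, arXiv:1312.3552.
\bibitem{Bregman} L.~M.~Br\'egman, Some properties of nonnegative matrices and
 their permanents, {\em Soviet Math. Dokl.} 14 (1973), 945--949.
\bibitem{HL} O.~J.~Heilmann and E.~H.~Lieb, Theory of monomer-dimer systems,
 {\em Comm. Math. Phys.} 25 (1972), 190--232.
\bibitem{Huber} M.~Huber, Exact sampling from perfect matchings of dense regular
 bipartite graphs, {\em Algorithmica} 44 (2006), 183--193.
\bibitem{IK} L.~Ilinca and J.~Kahn, Asymptotics of the upper matching conjecture,
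 arXiv:1205.4342.
\bibitem{KT} Y.~Kanaya and K.~Takazawa, On the equivalence of the
 graph-structural and optimization-based characterizations of popular matchings,
 arXiv:2508.00349.
\bibitem{MH} T.~Matsui and T.~Hamaguchi, Characterizing a set of popular
 matchings defined by preference lists with ties, arXiv:1601.03458.
\bibitem{MI} E.~McDermid and R.~W.~Irving, Popular matchings: structure and
 algorithms, {\em J. Comb. Optim.} 22 (2011), 339--358.
\bibitem{MM} J.~W.~Moon and L.~Moser, On cliques in graphs,
 {\em Israel J. Math.} 3 (1965), 23--28.
\bibitem{Nasre} M.~Nasre, Popular matchings: structure and cheating strategies,
 {\em Proc. STACS} (2013), 412--423.
\bibitem{Rad} J.~Radhakrishnan, An entropy proof of Bregman's theorem,
 {\em J. Combin. Theory Ser. A} 77 (1997), 161--164.
\bibitem{SS} A.~D.~Scott and A.~D.~Sokal, The repulsive lattice gas, the
 independent-set polynomial, and the Lov\'asz local lemma,
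 {\em J. Stat. Phys.} 118 (2005), 1151--1261.
\end{thebibliography}

\end{document}
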